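\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EDR}{\mathbb{E}[\Delta R]}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\Pbar}{\overline{\mathcal P}}

\title{On Exact Error Rates of Weight Matrix and Free Energy Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binding sites of a transcription factor are commonly predicted with a weight matrix (WM), which is a naive Bayes classifier, or with a free energy (FE) model fitted by logistic regression. Zhou (2010) compared the two procedures through a formula for the exponent at which their expected incremental error rates vanish. That formula is a Gaussian approximation, and we show that it gives the wrong exponent for almost every weight matrix. We determine the error rate itself. For both procedures an explicit integral gives the rate up to a bounded factor at every parameter, and with vanishing relative error at almost every parameter. For almost every weight matrix the WM rate is asymptotic to $Cn^{-1/2}e^{-nE}$ with explicit $C$ and $E$. When the WM model is true, the WM procedure has a strictly larger exponent than logistic regression if its hardest sequence has log-odds at least $-1$. This threshold is sharp. Below it logistic regression can be strictly better, although the Gaussian formula always favors the weight matrix.
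\end{abstract}

\section{Introduction}

A transcription factor recognizes short stretches of DNA that resemble one another. Deciding whether a new stretch is a binding site is thus a two-class problem with categorical predictors. Write $\mathcal I=\{1,\dots,J\}$ for the alphabet and $w$ for the motif width, with $J,w\ge2$. The training data are $n$ independent copies of $(Y,X)\in\{0,1\}\times\mathcal I^w$, where $Y=1$ marks a binding site. A fitted rule is judged by $\EDR$, the expected amount by which its error rate exceeds that of the ideal rule.

Two procedures are standard. The weight matrix (WM) procedure estimates the letter frequencies at each position of the binding sites. The free energy (FE) procedure fits an additive log-odds function $h$ by logistic regression. Extending the comparison of Efron (1975) to sequences, Zhou (2010, Theorem~1) stated that if $\sqrt n\{\hat h(x)-h(x)\}$ is asymptotically $\mathcal N(0,V(x))$ for each $x$, then
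\begin{equation}\label{eq:zhou}
\frac1n\log\EDR\to-\frac\alpha2,\qquad \alpha=\min_{h(x)\ne0}\frac{h^2(x)}{V(x)}.
\end{equation}
Numerical values of $\alpha$ for 200 motifs then supported the expectation that the FE procedure is the less efficient one under the WM model. However, convergence in law does not control exponentially small probabilities, and we shall see that \eqref{eq:zhou} fails for the WM procedure itself.

Other related work falls into two groups. The first concerns classification. Exponential decay of the incremental error is known for discrete predictors (Glick, 1973; Haberman, 2006) and under a hard margin condition (Audibert and Tsybakov, 2007). Naive Bayes and logistic regression have been compared through sample complexity bounds (Ng and Jordan, 2002; Zheng et al., 2023) and asymptotic variances (Liang and Jordan, 2008). The second group concerns large deviations. Exponents for multinomial frequencies and for maximum likelihood estimators go back to Hoeffding (1965) and Kester and Kallenberg (1986), and our exponent is obtained by their method. Bahadur and Rao (1960) found exact asymptotics for sums. Iltis (1995) and Barbe and Broniatowski (2004) treated random vectors, under conditions on the law or on the set, such as the existence of a dominating point. The integrand that we use is the formal saddlepoint density of an M-estimator (Field, 1982). It was justified for laws with a density by Almudevar et al.\ (2000), and Field et al.\ (2008) gave tail approximations that admit the discrete laws arising in the bootstrap.

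We know of no result that gives the error rates of the WM and FE procedures beyond logarithmic accuracy. Here the data lie on a lattice and the deviation that causes an error can be of any size. The set of such deviations need not be convex or have a unique most likely point. Moreover, the estimator may be infinite with a probability larger than the error rate being computed.

In this article we obtain the error rates and use them to compare the two procedures. Section~\ref{sec:models} puts the models in a common form. Section~\ref{sec:theory} gives the replacement for \eqref{eq:zhou} (Theorems~\ref{th:main} and \ref{th:explicit}), applies it to each procedure, and establishes the threshold $-1$ (Theorem~\ref{th:compare}). Section~\ref{sec:comp} treats computation and Section~\ref{sec:disc} discusses the scope of the results. Proofs are in the Appendices.

\section{Models}\label{sec:models}

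Let $P$ be the law of $(Y,X)$ on $\mathcal Z=\{0,1\}\times\mathcal I^w$, with all cell probabilities positive. Put
\[
h(x)=\log\frac{P(1,x)}{P(0,x)},\qquad g(x)=|P(1,x)-P(0,x)|.
\]
A fitted function $\hat h$ predicts by its sign, with ties broken in any way. If $e_n(x)$ is the probability that the prediction at $x$ differs from the ideal one, then
\[
\EDR=\sum_{h(x)\neq0}g(x)e_n(x).
\]
We write $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence and $\kl(u\|\theta)$ for its value on two Bernoulli laws. The vector $C_x\in\{0,1\}^{(J-1)w}$ codes the letters of $x$ relative to a reference sequence.

\subsection{The weight matrix model}

In the weight matrix model (WMM),
\[
P(1,x)=q_1\Theta(x),\qquad P(0,x)=q_0f_0(x),\qquad \Theta(x)=\prod_{i=1}^w\theta_{ix_i}.
\]
The prior $q_1=1-q_0$ and the background law $f_0$ are known. The background may be i.i.d., Markov, or any other positive law. A matrix $\Theta'$ gives the decision function $\log\{\Theta'(x)/c_x\}$, where $c_x=q_0f_0(x)/q_1$. We assume that $c_x\ne1$ for all $x$. The WM procedure takes for $\Theta'$ the letter frequencies of the observed binding sites.

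\subsection{The free energy model}

In the free energy model (FEM), $h(x)=b_0+C_x^\top\beta$, and we allow $X$ to have any positive marginal law. The FE procedure is logistic regression. Its constant $b_0$ is either fixed at the true value, as in the theory of Zhou (2010), or fitted, as in the applications there. In the second case we append a coordinate $1$ to $C_x$ and set $b_0=0$. The WMM with i.i.d.\ background has an additive $h$, so it is a special case of the FEM in this sense.

\subsection{A common form}

Each procedure maximizes a conditional likelihood given a stratum $a(z)$, where $z=(y,x)$. The stratum is $y$ for the WM procedure and $x$ for the FE procedure. With $T(z)=yC_x$, the conditional probability of $z$ within its stratum is
\[
p_b(z)=m(z)\exp\{b^\top T(z)-\psi_{a(z)}(b)\},\qquad b\in\mathbb R^d,
\]
for a known positive function $m$. The matrix $\sum_a\psi_a''(b)$ is positive definite. The true law is $P(z)=\pi_{a(z)}p_\beta(z)$, where $\pi$ is the law of the stratum.

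To allow for empty cells and separation, let $\Pbar$ be the closure of $\{p_b\}$ in $[0,1]^{\mathcal Z}$. The estimator is \emph{any} maximizer of the conditional likelihood over $\Pbar$. The decision function of $p\in\Pbar$ is $h_p(x)=\log\{p(1,x)/c_x\}$ for the WM procedure and $h_p(x)=\log\{p(1,x)/p(0,x)\}$ for the FE procedure. It is continuous in $p$, with values in $[-\infty,\infty]$. Log ratios within strata are an injective affine function of $b$. Hence the strictly positive elements of $\Pbar$ are exactly the $p_b$, and $b$ is a continuous function of $p_b$. We often write $b$ in place of $p_b$.

Let $\Gamma_x=\{b:h_b(x)=0\}$. Call $x$ \emph{active} if $h(x)\ne0$ and $\Gamma_x\ne\emptyset$. Then $\nabla_bh_b(x)\ne0$, so $\Gamma_x$ is an analytic hypersurface. It bounds the error region
\[
W_x=\{b:s_xh_b(x)\le0\},\qquad s_x=\operatorname{sign}h(x).
\]
An inactive sequence with $h(x)\ne0$ either has $c_x>1$ (WM) or is the reference sequence (FE with fixed constant), and it is never misclassified. We assume that some sequence is active.

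\section{Theoretical results}\label{sec:theory}

For $p\in\Pbar$, let $D_a(p)$ be the divergence of $p$ from $p_\beta$ within stratum $a$. Define a rate function, a tilted law and an information matrix by
\begin{gather}
I(p)=-\log\sum_a\pi_ae^{-D_a(p)},\label{eq:I}\\
Q_p(z)=\pi_{a(z)}e^{I(p)-D_{a(z)}(p)}p(z),\qquad
H(b)=\sum_a\pi_ae^{I(b)-D_a(b)}\psi_a''(b).\notag
\end{gather}
Since $\frac{d}{dt}D_a(\beta+t\xi)=t\,\xi^\top\psi_a''(\beta+t\xi)\xi$, the function $I$ has a positive derivative along every open ray from $\beta$. Part (i) of the next proposition is a form of the Pythagorean identity of Csisz\'ar (1975). Part (ii) shows that infinite estimates never determine the error rate.

\begin{proposition}\label{pr:basic}
\textup{(i)} If $Q$ is a law on $\mathcal Z$ and $p\in\Pbar$ maximizes $\sum_zQ(z)\log p(z)$, then $D(Q\|P)=I(p)+D(Q\|Q_p)$.

\textup{(ii)} For active $x$, the minimizers of $I$ on $\{p\in\Pbar:s_xh_p(x)\le0\}$ form a nonempty compact subset $M_x$ of $\Gamma_x$.

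\textup{(iii)} There are $c,C>0$, not depending on $(\pi,\beta)$, with $\det H(b)\le Ce^{-c|b|}$.
\end{proposition}

With $x$ ranging over the active sequences, put
\begin{gather*}
E_x=\min_{b\in\Gamma_x}I(b),\qquad E=\min_xE_x,\\
S_n(x)=\Big(\frac n{2\pi}\Big)^{d/2}\int_{W_x}\sqrt{\det H(b)}\;e^{-nI(b)}\,db,\qquad S_n=\sum_xg(x)S_n(x).
\end{gather*}
Discreteness enters through one quantity. Consider the additive group generated by the differences of the numbers $\log\{Q_b(z)/P(z)\}$, $z\in\mathcal Z$. If this group is $t\mathbb Z$ with $t>0$, put $\tau_b=t$, and otherwise put $\tau_b=0$. Let $\tau(x)=\sup_{b\in M_x}\tau_b$, which is finite because $M_x$ is compact. For inactive $x$ let $\tau(x)=0$.

\begin{theorem}\label{th:main}
For the WM procedure under the WMM, and for the FE procedure under the FEM,
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\Big|\log\frac{e_n(x)}{S_n(x)}\Big|\le\tau(x)\ \text{ for active }x,\qquad
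\limsup_{n\to\infty}\Big|\log\frac{\EDR}{S_n}\Big|\le\max_x\tau(x).
\end{equation}
In particular $n^{-1}\log\EDR\to-E$. The bounds \eqref{eq:main} also hold if the $n$th sample is drawn from a law $P_n$ of the model and $P_n\to P$, with the known quantities held fixed. In that case activity and $S_n$ refer to $P_n$, and $\tau$ refers to $P$.
\end{theorem}

The last statement covers log-odds that tend to zero at any speed, so the same formula holds in the ranges of normal, moderate and large deviations. A correction for $\tau>0$ is to be expected, as one is needed already for sums of lattice variables (Bahadur and Rao, 1960).

Call $(x,b)$ \emph{dominant} if $E_x=E$ and $b\in M_x$. For such a pair let $I''_\Gamma(b)$ be the Hessian of the restriction of $I$ to $\Gamma_x$, in an orthonormal basis of the tangent space. The pair is \emph{nondegenerate} if $I''_\Gamma(b)$ is positive definite. We call $P$ \emph{regular} if every dominant pair is nondegenerate and has $\tau_b=0$.

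\begin{theorem}\label{th:explicit}
For every fixed $P$ as in Theorem~\ref{th:main}, there are a rational $\gamma\le1/2$ and an integer $k\ge0$ such that
\[
\EDR\asymp n^{-\gamma}(\log n)^ke^{-nE}.
\]
The ratio of the two sides converges if $\tau_b=0$ at all dominant pairs. If $P$ is regular, there are finitely many dominant pairs and
\begin{equation}\label{eq:explicit}
\EDR\sim\frac{e^{-nE}}{\sqrt{2\pi n}}\sum_{(x,b)\ \mathrm{dominant}}\frac{g(x)}{|\nabla I(b)|}\sqrt{\frac{\det H(b)}{\det I''_\Gamma(b)}}.
\end{equation}
\end{theorem}

We next examine regularity for each procedure and then compare the two. Superscripts $m$ and $f$ refer to the WM and the FE procedure.

\subsection{Error rates of the WM procedure}

Here $I(b)=-\log\{q_0+q_1e^{-D(\Theta'\|\Theta)}\}$, where $\Theta'$ is the matrix with parameter $b$. The decision at $x$ involves only the entries $u_i=\theta'_{ix_i}$. Given these, the divergence is least when the other entries of each row are proportional to those of $\Theta$. Therefore
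\begin{equation}\label{eq:WM}
E^m_x=-\log(q_0+q_1e^{-K_x}),\qquad K_x=\min_{u_1\cdots u_w=c_x}\ \sum_{i=1}^w\kl(u_i\|\theta_{ix_i}).
\end{equation}
By Proposition~\ref{pr:basic} every minimizer lies in $(0,1)^w$. It therefore satisfies
\begin{equation}\label{eq:lagrange}
\logit u_i-\logit\theta_{ix_i}=\lambda/u_i,\qquad i=1,\dots,w,
\end{equation}
for a multiplier $\lambda$ with $\lambda h(x)<0$. By contrast, \eqref{eq:zhou} uses
\[
\alpha^m=\min_{h(x)\ne0}\frac{q_1h^2(x)}{v(x)},\qquad v(x)=\sum_{i=1}^w\frac{1-\theta_{ix_i}}{\theta_{ix_i}}.
\]

\begin{proposition}\label{pr:WM}
Fix $q_1$ and $f_0$. For Lebesgue almost every $\Theta$, the law $P$ is regular for the WM procedure and $E^m\ne\alpha^m/2$.
\end{proposition}

The discrepancy can be large. Take $J=w=2$, $q_1=1/2$, a uniform background, and both rows of $\Theta$ equal to $(0.9,0.1)$. Then $\alpha^m/2=9(\log0.36)^2/328<0.029$. The constraint $u_1u_2=1/4$ gives $K_x\ge\kl(0.25\|0.1)$ if $x$ contains the rare letter, and $K_x\ge\kl(0.5\|0.9)$ otherwise. Hence $E^m>0.045$.

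\subsection{Error rates of the FE procedure}

Write $\delta_x=h_b(x)-h(x)$ and $u_x=p_b(1,x)$. Then \eqref{eq:I} becomes
\[
\Lambda(b):=1-e^{-I(b)}=\sum_x\pi_x\big\{1-e^{-\kl(u_x\|p_\beta(1,x))}\big\}.
\]
The Gaussian quantities are $V^f(x)=C_x^\top H(\beta)^{-1}C_x$ and $\alpha^f=\min h^2(x)/V^f(x)$, the minimum being over active $x$.

\begin{proposition}\label{pr:FE}
The following hold with a fixed or a fitted constant.

\textup{(i)} Always $\tau(x)\le|h(x)|$. Outside a Lebesgue null set of additive functions $h$, we have $\tau(x)=0$ for all $x$ and all $\pi$.

\textup{(ii)} For every $h$ and almost every $\pi$, all dominant pairs are nondegenerate.

\textup{(iii)} Suppose that $\rho:=\{\alpha^f\max_xV^f(x)\}^{1/2}\le1/8$. Then each dominant $x$ has a unique minimizer, which is nondegenerate, and
\[
e^{-6\rho}\le\frac{1-e^{-E^f}}{\alpha^f/2}\le e^{4\rho}.
\]
\end{proposition}

Part (iii) identifies a regime in which \eqref{eq:zhou} is a good approximation, with constants free of $w$ and $J$.

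\subsection{Relative efficiency under WMM}

The ratio $E^f/E^m$ is the limiting ratio of the sample sizes at which the WM and the FE procedure reach the same small incremental error. The WM procedure uses the joint likelihood and knows $q_1$ and $f_0$, so one expects this ratio to be less than one. The next theorem gives the exact range of log-odds in which that is guaranteed. We set $E_x^m=\infty$ if $c_x>1$.

\begin{theorem}\label{th:compare}
Consider the WMM with i.i.d.\ background and the FE procedure with a fitted constant.

\textup{(i)} If $h(x)\ge-1$ and $h(x)\ne0$, then $E_x^f<E_x^m$. Hence $E^f<E^m$ whenever some sequence attaining $E^m$ has $h(x)\ge-1$.

\textup{(ii)} For every $\eta>1$, every $J$ and all sufficiently large $w$, there is such a model in which $h$ takes both signs, every sequence attaining $E^m$ has $h(x)=-\eta$, and $E^f>E^m$.

\textup{(iii)} If $h$ is positive somewhere, then $E^f/E^m\le e/(e-1)$.

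\textup{(iv)} In every such model, $\alpha^f<\alpha^m$.
\end{theorem}

By (ii) and (iv), the Gaussian criterion can select the procedure whose incremental error is exponentially larger. The exponents are continuous in $\Theta$ as long as $h$ has no zero, so the reversal holds on an open set of weight matrices. Fixing the constant at its true value restricts the minimization that defines $E^f$. Thus (ii) also holds for that version of the FE procedure, whatever the reference sequence.

\section{Computation}\label{sec:comp}

If $h(x)<0$, then $\lambda>0$ and \eqref{eq:lagrange} determines each $u_i$ as an increasing function of $\lambda$. A one-dimensional search for $\prod_iu_i=c_x$ then gives $K_x$. If $h(x)>0$, the equations may have several solutions, whose values must be compared.

The constant in \eqref{eq:explicit} has a closed form for the WM procedure. The summand is invariant under a change of coordinates when $H$ is transformed as a metric. Take as coordinates the $u_i$ and the relative frequencies of the other letters in each row. Each of $H$, $\nabla I$ and $I''_\Gamma$ carries the factor $q_1e^{E^m-K_x}$. After this factor is removed, the blocks of the metric and of the Hessian that belong to the other letters agree and cancel. Put $o_i=(1-u_i)/u_i$ and rescale the $u_i$ so that the metric is the identity at the minimizer. The gradient then has entries $\lambda\sqrt{o_i}$, and the Lagrangian has Hessian $\operatorname{diag}(1+\lambda o_i)$. Consequently, for almost every $\Theta$,
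\[
\EDR\sim\sum_{(x,u)\ \mathrm{dominant}}\frac{g(x)\,(q_0+q_1e^{-K_x})^n}{|\lambda|\,\big\{2\pi n\,q_1e^{E^m-K_x}\sum_io_i\prod_{j\ne i}(1+\lambda o_j)\big\}^{1/2}}.
\]

For the FE procedure each $\Gamma_x$ is a hyperplane. When $\rho\le1/8$, Appendix~D shows that the dominant points lie in the ellipsoid $(b-\beta)^\top H(\beta)(b-\beta)\le4\alpha^f$ and that $\Lambda$ is strictly convex there. They can then be found by convex minimization.

\section{Discussion}\label{sec:disc}

Theorems~\ref{th:main} and \ref{th:explicit} cover each combination of procedure and model to which \eqref{eq:zhou} was applied, including Markov backgrounds. Theorem~\ref{th:compare} confirms the usual preference for a correctly specified generative model when the hardest sequence is near the decision boundary.

The reversal has a simple source. An inaccurate weight matrix is more likely when the sample contains unusually few binding sites. In such a sample logistic regression lowers its constant, which protects against false positives, while the WM procedure keeps the true prior. The price is the extra variability of the fitted constant. In the models of Appendix~E the protection outweighs the price once the log-odds are below $-1$.

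Some questions remain. The ratio $E^f/E^m$ in those models is only $1+O(1/w)$, and we do not claim that $e/(e-1)$ is the best bound. For the FE procedure with a prescribed background and $\rho>1/8$ we have not proved nondegeneracy, so there we have \eqref{eq:main} and the general form in Theorem~\ref{th:explicit}, but not necessarily $\gamma=1/2$. The limits in $n$ are taken with $w$ fixed. Pseudocounts and misspecified models are not treated.

\section*{Appendices}

\subsection*{Appendix A: Proof of Proposition~\ref{pr:basic}}

(i) The maximizer $p$ is positive on the support of $Q$. The set $\Pbar$ is preserved when its elements are multiplied by $e^{\xi^\top T}$ and renormalized within strata. Differentiating the likelihood at $\xi=0$ gives
\begin{equation}\label{eq:score}
\sum_zQ(z)U_p(z)=0,\qquad U_p(z)=T(z)-\mathbb E_p[T\mid a(z)].
\end{equation}
On the support of $p$, the function $\log(p/p_\beta)$ is a limit of functions of the form $\xi^\top T(z)+t_{a(z)}$. These form a finite-dimensional linear space, so $\log(p/p_\beta)$ has this form. Subtracting its conditional mean $D_a(p)$ shows that, on the support of $p$,
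\begin{equation}\label{eq:tilt}
\log\{Q_p(z)/P(z)\}=I(p)+\xi^\top U_p(z).
\end{equation}
If $p=p_b$, we may take $\xi=b-\beta$. Averaging \eqref{eq:tilt} under $Q$ and using \eqref{eq:score} proves (i).

(ii) By continuity the minimizers form a nonempty compact set. It suffices to show that each is strictly positive. It is then some $p_b$, and monotonicity along rays forces $b\in\Gamma_x$.

For the FE procedure, let $p$ be feasible, with $h_p$ infinite on a nonempty set $F$ of sequences. Take $p_{b_j}\to p$. Since $h_b$ is affine in $b$, we can change $b_j$ by $o(1)$ so that $h_{b_j}=h_p$ off $F$. For large $j$, the point $b_j$ is feasible and $D_{x'}(b_j)<D_{x'}(p)$ for $x'\in F$, because $\kl(\cdot\|\theta)$ is strictly monotone on either side of $\theta$. So $p$ is not a minimizer.

For the WM procedure, we minimize $\sum_i\kl(u_i\|\theta_{ix_i})$ and must exclude $u_i\in\{0,1\}$. If $h(x)>0$, the constraint is $\prod u_i\le c_x$. Moving such a $u_i$ slightly inward keeps the constraint and lowers the sum. If $h(x)<0$, the constraint is $\prod u_i\ge c_x$ with $0<c_x<1$, so no $u_i$ is zero. Suppose that $u_i=1$. If the constraint is slack, lower $u_i$. Otherwise some $u_j<1$, and we replace $(u_i,u_j)$ by $(1-\epsilon,u_j/(1-\epsilon))$. The sum changes by $\epsilon\log\epsilon+O(\epsilon)$, which is negative for small $\epsilon$.

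(iii) We have $H\preceq\sum_a\psi_a''$. The right side is the covariance matrix of an exponential family $r_b(t)\propto r_0(t)e^{b^\top t}$ with finite support, namely the law of a sum of independent values of $T$, one from each stratum. By the Cauchy--Binet formula its determinant is at most a constant times $\sum_A\prod_{t\in A}r_b(t)$, where $A$ runs over affinely independent sets of $d+1$ support points. Each product is at most $\min_Ar_b/\max_Ar_b\le Ce^{-c|b|}$. \qed

\subsection*{Appendix B: Proofs of Theorems~\ref{th:main} and \ref{th:explicit}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We treat $P_n\to P$. Passing to subsequences, we may assume that the active sequences and their signs $s_x$ do not depend on $n$. It suffices to prove the first bound in \eqref{eq:main}. The symbols $E_x$, $M_x$ and $\tau=\tau(x)$ refer to $P$. If $h(x)=0$ under $P$, put $E_x=0$ and $M_x=\{\beta\}$. The conclusion of Proposition~\ref{pr:basic}(ii) is then trivially true. Call a quantity \emph{negligible} if it is $O(e^{-n(E_x+c)})$ for some $c>0$.

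\emph{Step 1: localization.} Let $N=|\mathcal Z|-1$, and identify laws on $\mathcal Z$ with points of $\mathbb R^N$ by dropping one coordinate. For strictly positive $Q$ the likelihood has a unique maximizer $b=B(Q)$, characterized by \eqref{eq:score}. By the implicit function theorem $B$ is smooth. For $\xi\in\mathbb R^{\mathcal Z}$ with zero sum,
\begin{equation}\label{eq:dB}
dB(\xi)=\Big\{\sum_zQ(z)\psi''_{a(z)}(b)\Big\}^{-1}\sum_z\xi(z)U_b(z).
\end{equation}
Differences of $T$ within strata span $\mathbb R^d$, so $dB$ is onto. Also $B(Q_b)=b$. Put $G(Q)=-s_xh_{B(Q)}(x)$, which has nonzero gradient, and $\mathcal M=\{Q_b:b\in M_x\}$.

Suppose that a law $Q$ has a maximizer $p$ with $s_xh_p(x)\le0$, and that $D(Q\|P)\le E_x+c$ with $c$ small. By Proposition~\ref{pr:basic} and compactness, $p$ is close to $M_x$. By Pinsker's inequality $Q$ is close to $Q_p$, and so to $\mathcal M$. There are only polynomially many empirical laws, each has probability at most $e^{-nD(Q\|P_n)}$, and $D(\cdot\|P_n)\to D(\cdot\|P)$ uniformly. Hence empirical laws outside any fixed neighborhood of $\mathcal M$ contribute negligibly to $e_n(x)$.

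The rate functions also converge uniformly. By Proposition~\ref{pr:basic}(ii) and (iii), the part of $S_n(x)$ outside any fixed neighborhood of $M_x$ is negligible. Since $W_x$ contains balls arbitrarily near $M_x$,
\begin{equation}\label{eq:rough}
S_n(x)=e^{-nE_x+o(n)}.
\end{equation}

Fix a compact neighborhood $\mathcal K$ of $\mathcal M$ consisting of positive laws, and put
\[
F_n(Q)=\Big(\frac n{2\pi}\Big)^{N/2}\prod_zQ(z)^{-1/2}\,e^{-nD(Q\|P_n)}.
\]
For $t\in[0,1)^N$, let $\Sigma_n^\ge(t)$ be the sum of $n^{-N}F_n(Q)$ over $Q\in\mathcal K\cap n^{-1}(t+\mathbb Z^N)$ with $G(Q)\ge0$. Define $\Sigma_n^>(t)$ in the same way with $G(Q)>0$. Stirling's formula gives
\begin{equation}\label{eq:stirling}
(1-o(1))\Sigma_n^>(0)\le e_n(x)\le(1+o(1))\Sigma_n^\ge(0)+\text{negligible}.
\end{equation}
The integral of either sum over $t$ is $A_n=\int_{\mathcal K\cap\{G\ge0\}}F_n$.

\emph{Step 2: translating the lattice.} We claim that for every $\epsilon>0$ and all large $n$, uniformly in $t,t'$,
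\begin{equation}\label{eq:shift}
\Sigma_n^\ge(t)\le e^{\tau+3\epsilon}\,\Sigma_n^>(t')+\text{negligible}.
\end{equation}
Let $Q^*=Q_b\in\mathcal M$, and let $\nu$ and $\zeta$ be the gradients at $Q^*$ of $G$ and $D(\cdot\|P)$. As $Q^*$ minimizes $D(\cdot\|P)$ on $\{G\ge0\}$, the vector $\zeta$ is a nonnegative multiple of $\nu$. The group $\zeta^\top\mathbb Z^N$ is the one that defines $\tau_b$. It follows that the open set
\[
O=\{\xi\in\mathbb R^N:\nu^\top\xi>0,\ \zeta^\top\xi<\tau+\epsilon\}
\]
meets every coset of $\mathbb Z^N$. Indeed, if $\zeta=0$ it is a half-space, and if $\zeta\ne0$ every coset of $\zeta^\top\mathbb Z^N$ meets $(0,\tau+\epsilon)$. Since the torus is compact, some compact $\mathcal V\subset O$ also meets every coset. By continuity there is an open ball $\mathcal U\subset\mathcal K$ about $Q^*$ such that, for large $n$,
\[
\nabla G(Q)^\top\xi>0,\qquad \nabla D(Q\|P_n)^\top\xi<\tau+\epsilon\qquad(Q\in\mathcal U,\ \xi\in\mathcal V).
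\]

Cover $\mathcal M$ by finitely many such balls $\mathcal U_l$, with associated sets $\mathcal V_l$. Choose smooth $\chi_l\ge0$ with compact support in $\mathcal U_l$, such that $\sum_l\chi_l\le1$ with equality near $\mathcal M$. Given $t,t'$, pick $\xi_l\in\mathcal V_l$ congruent to $t'-t$ modulo $\mathbb Z^N$.

Let $Q$ occur in $\Sigma_n^\ge(t)$, with $\chi_l(Q)>0$, and put $Q'=Q+\xi_l/n$. For large $n$ the segment from $Q$ to $Q'$ lies in $\mathcal U_l$. Hence $Q'$ occurs in $\Sigma_n^>(t')$, and
\[
\chi_l(Q)F_n(Q)\le e^{\tau+2\epsilon}\{\chi_l(Q')+O(1/n)\}F_n(Q').
\]
For each $l$ the map $Q\mapsto Q'$ is injective. Sum this inequality over $Q$ and $l$. The remaining part of $\Sigma_n^\ge(t)$, with weight $1-\sum_l\chi_l$, is negligible by Step~1. This proves \eqref{eq:shift}.

Now put $t=0$ in \eqref{eq:shift} and integrate over $t'$. Then put $t'=0$ and integrate over $t$. With \eqref{eq:stirling}, this gives, up to negligible terms,
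\begin{equation}\label{eq:sandwich}
e^{-\tau-4\epsilon}A_n\le e_n(x)\le e^{\tau+4\epsilon}A_n.
\end{equation}

\emph{Step 3: integrating over fibers.} Choose a compact neighborhood $\mathcal N$ of $M_x$ on which $Q_b$ lies in the interior of $\mathcal K$. In the rest of this step $I$, $Q_b$ and $H$ refer to $P_n$. For large $n$, the points $Q_b$ with $b\in\mathcal N$ stay a fixed distance from the complement of $\mathcal K$. The part of $A_n$ with $B(Q)\notin\mathcal N$ is negligible.

Give the simplex the Fisher metric $\sum_z\xi(z)^2/Q(z)$, whose volume element is $\prod_zQ(z)^{-1/2}dQ$. Let $\mathcal J(Q)$ be the square root of the Gram determinant of the gradients of the components of $B$. By the coarea formula and Proposition~\ref{pr:basic}(i), the remaining part of $A_n$ equals
\[
\Big(\frac n{2\pi}\Big)^{N/2}\int_{W_x\cap\mathcal N}e^{-nI(b)}\int_{B^{-1}(b)\cap\mathcal K}\frac{e^{-nD(Q\|Q_b)}}{\mathcal J(Q)}\,d\mathrm{vol}(Q)\,db.
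\]
By \eqref{eq:dB}, the Gram matrix at $Q_b$ is $H^{-1}\operatorname{Cov}_{Q_b}(U_b)H^{-1}=H^{-1}$. Thus $\mathcal J(Q_b)=\{\det H(b)\}^{-1/2}$.

By \eqref{eq:score} the fiber is an affine slice of dimension $N-d$ through $Q_b$. The Hessian of $D(\cdot\|Q_b)$ at $Q_b$ is the metric, and Pinsker's inequality gives a uniform quadratic lower bound. Laplace's method therefore evaluates the inner integral as
\[
(2\pi/n)^{(N-d)/2}\sqrt{\det H(b)}\,(1+o(1)),
\]
uniformly on $\mathcal N$. In view of \eqref{eq:rough}, $A_n\sim S_n(x)$. Letting $\epsilon\to0$ in \eqref{eq:sandwich} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:explicit}]
By \eqref{eq:main} and \eqref{eq:rough} it suffices to evaluate $S_n(x)$ for dominant $x$. We use the following result (Lin, 2017, Theorem~2.10). Let $\Omega\subset\mathbb R^d$ be compact and defined by finitely many analytic inequalities. Let $f\ge0$ be analytic on $\Omega$ with a zero there, and let $\varphi$ be smooth and positive. Then $\int_\Omega e^{-nf}\varphi$ has an asymptotic expansion in terms $n^{-r}(\log n)^k$, with $r$ positive and rational and $k$ a nonnegative integer.

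Apply this with $f=I-E$, $\varphi=\sqrt{\det H}$, and $\Omega$ the intersection of $W_x$ with a large closed ball. Near a point of $M_x$, use coordinates on $\Gamma_x$ together with the distance from $\Gamma_x$. On a box of tangential width $n^{-1/2}$ and thickness $n^{-1}$ we have $f=O(1/n)$, so the integral is at least $cn^{-(d+1)/2}$. The expansion thus has a first nonzero term. This gives $S_n(x)\sim Cn^{-\gamma}(\log n)^ke^{-nE}$ with $C>0$ and $\gamma\le1/2$, and the first two assertions follow.

Nondegenerate minimizers are isolated, hence finite in number. At each of them $\nabla I$ is normal to $\Gamma_x$, and it is nonzero by monotonicity along rays. In the same coordinates, the normal integral contributes $1/(n|\nabla I|)$ and the tangential integral contributes $(2\pi/n)^{(d-1)/2}(\det I''_\Gamma)^{-1/2}$. This gives \eqref{eq:explicit}.
\end{proof}

\subsection*{Appendix C: Proof of Proposition~\ref{pr:WM}}

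Fix $x$ with $c_x<1$, and discard the null set of $\Theta$ for which $h$ has a zero.

\emph{Nondegeneracy.} In the mean parameter $\mu=\nabla\psi_1(b)$,
\[
D(\Theta'\|\Theta)=\psi_1^*(\mu)-\beta^\top\mu+\psi_1(\beta),
\]
where $\psi_1^*$ is the convex conjugate. The image of $\Gamma_x$ is a submanifold that does not depend on $\beta$. A smooth function on a submanifold of Euclidean space has only nondegenerate critical points after almost every linear perturbation (Guillemin and Pollack, 1974, Section~1.7). Since $I$ is a function of this divergence with positive derivative, all its minimizers on $\Gamma_x$ are nondegenerate for almost every $\beta$.

\emph{The span.} Let $x'$ differ from $x$ only at position $i$. At a minimizer, the values of $\log(Q_b/P)$ at $(1,x)$ and $(1,x')$ differ by $\logit u_i-\logit\theta_{ix_i}=\lambda/u_i$. So $\tau_b>0$ implies that $u_1/u_2$ is rational. For each rational value, the pairs $(u,\lambda)$ with this ratio and with $\prod u_i=c_x$ form a manifold of dimension $w-1$. By \eqref{eq:lagrange}, $(\logit\theta_{ix_i})_{i\le w}$ then lies in a smooth image of that manifold, which is null in $\mathbb R^w$.

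\emph{The exponent.} Suppose that $E^m=\alpha^m/2$ on a set of positive measure. Then there are sequences $x,x'$ and a set $A$ of positive measure on which $E^m_x$ equals the analytic function $\omega(\Theta)=q_1h^2(x')/\{2v(x')\}$. Let $\Theta\in A$ be a density point of $A$, and let $u$ be a minimizer in \eqref{eq:WM}. The smooth function
\[
\tilde\Theta\mapsto-\log\big\{q_0+q_1e^{-\sum_i\kl(u_i\|\tilde\theta_{ix_i})}\big\}-\omega(\tilde\Theta)
\]
is nonnegative on $A$ and zero at $\Theta$. Its gradient at $\Theta$ therefore vanishes.

Let $\partial_i$ denote the derivative in $\logit\theta_{ix_i}$, with the ratios of the other entries of row $i$ fixed. We obtain $\partial_i\omega=(1-q_0e^\omega)(\theta_{ix_i}-u_i)$, and hence
\[
\prod_{i=1}^w\{(1-q_0e^\omega)\theta_{ix_i}-\partial_i\omega\}=c_x(1-q_0e^\omega)^w.
\]
This analytic identity holds on a set of positive measure, so it holds for all positive $\Theta$.

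Let $\theta_{1x_1'}=\theta_{2x_2}=\epsilon\to0$, with all other entries bounded away from zero. Then $h(x')=O(\log(1/\epsilon))$ and $v(x')\ge1/\epsilon-1$, while $|\partial_ih(x')|\le1$ and $|\partial_iv(x')|\le v(x')$. Thus $\omega$ and all $\partial_i\omega$ tend to zero. The left side of the identity tends to $0$ and the right side to $c_xq_1^w>0$, a contradiction. \qed

\subsection*{Appendix D: Proof of Proposition~\ref{pr:FE}}

(i) By \eqref{eq:tilt}, $\log(Q_b/P)$ at $(y,x')$ equals $I(b)+(y-u_{x'})\delta_{x'}$. For $b\in M_x$ we have $u_x=1/2$ and $\delta_x=-h(x)$. The group defining $\tau_b$ thus contains $h(x)$, and for every $x'$ it contains $\delta_{x'}$ and $u_{x'}\delta_{x'}+h(x)/2$. In particular $\tau_b\le|h(x)|$.

As $w\ge2$, an additive function cannot be nonzero at exactly one sequence. Hence $\delta_{x'}\ne0$ for some $x'\ne x$. If $\tau_b>0$, then both $r=\delta_{x'}/h(x)$ and $u_{x'}$ are rational, and
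\[
h(x')+rh(x)=\logit u_{x'}.
\]
Evaluations at $x$ and $x'$ are linearly independent on additive functions. So $h$ lies in a countable union of hyperplanes that does not depend on $\pi$.

(ii) Put $\sigma_x=u_x(1-u_x)$. Differentiation gives
\begin{equation}\label{eq:hess}
\nabla\Lambda=\sum_x\pi_xe^{-D_x}\sigma_x\delta_xC_x,\qquad
\Lambda''=\sum_x\pi_xe^{-D_x}\sigma_x\{1+(1-2u_x)\delta_x-\sigma_x\delta_x^2\}C_xC_x^\top.
\end{equation}
Fix an active $x$. Let $F(\pi,b)$ be the gradient of $\Lambda$ along the hyperplane $\Gamma_x$, with $\pi$ ranging over all positive vectors. Suppose that a tangent vector $\xi$ is orthogonal to the range of $dF$. The derivatives in $\pi$ give $\delta_{x'}C_{x'}^\top\xi=0$ for all $x'$. The derivative in $b$ then gives
\[
0=\xi^\top\Lambda''\xi=\sum_{x'}\pi_{x'}e^{-D_{x'}}\sigma_{x'}(C_{x'}^\top\xi)^2,
\]
so $\xi=0$. Thus $F$ is a submersion. By the transversality theorem (Guillemin and Pollack, 1974, Section~2.3), $0$ is a regular value of $F(\pi,\cdot)$ for almost every $\pi$. Since $F$ is linear in $\pi$, the same holds for almost every probability vector.

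(iii) We control the Hessian as in Bach (2010). In the norm $\|\xi\|^2=\xi^\top H(\beta)\xi$, the nearest active hyperplane is at distance $\sqrt{\alpha^f}$ from $\beta$. On the ball $\|b-\beta\|\le2\sqrt{\alpha^f}$ we have $|\delta_x|\le r:=2\rho\le1/4$ for all $x$. There $\sigma_x$ is within a factor $e^r$ of its value at $\beta$, and $D_x\le r^2/8$. The braces in \eqref{eq:hess} lie between $1-r-r^2/4$ and $1+r$. Hence, on the ball,
\[
e^{-3r}H(\beta)\preceq\Lambda''\preceq e^{2r}H(\beta),\qquad
\tfrac12e^{-3r}\|b-\beta\|^2\le\Lambda(b)\le\tfrac12e^{2r}\|b-\beta\|^2.
\]
It follows that $1-e^{-E^f}\le e^{2r}\alpha^f/2$.

On the boundary of the ball $\Lambda\ge2e^{-3r}\alpha^f$, and the same holds outside it by monotonicity along rays. This value exceeds $e^{2r}\alpha^f/2$ because $e^{5/4}<4$. All dominant points therefore lie inside the ball, where $\Lambda''$ is positive definite. Uniqueness, nondegeneracy and the lower bound follow. \qed

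\subsection*{Appendix E: Proof of Theorem~\ref{th:compare}}

Throughout, $b$ is the parameter of the FE procedure. Every additive function $\delta=h_b-h$ can be written as
\[
\delta_x=r+\log\{\Theta'(x)/\Theta(x)\}
\]
for a number $r$ and a positive weight matrix $\Theta'$, and every such pair occurs. Put $Z_x=P(0,x)+P(1,x)e^{\delta_x}$. Then $Z_xu_x=P(1,x)e^{\delta_x}$ and $\pi_xe^{-D_x}=Z_xe^{-u_x\delta_x}$. With $\phi(r)=1-(1-r)e^r$, summation over $x$ gives
\begin{equation}\label{eq:key}
\frac{\Lambda(b)}{q_1}=e^rD(\Theta'\|\Theta)+\phi(r)-\mathcal R(b),\qquad
\mathcal R(b)=\frac1{q_1}\sum_xZ_x\big(e^{-u_x\delta_x}-1+u_x\delta_x\big).
\end{equation}
The remainder is positive for $b\ne\beta$. If $\max_x|\delta_x|\le M$, then $u_x\le e^{h(x)+M}$ gives
\begin{equation}\label{eq:rem}
\mathcal R(b)\le\tfrac12M^2e^{3M}\sum_x\Theta(x)e^{h(x)}.
\end{equation}
We shall compare \eqref{eq:key} with $(1-e^{-E_x^m})/q_1=1-e^{-K_x}$. For a given $x$, write $\kappa_i(t)=\kl(\theta_{ix_i}e^t\|\theta_{ix_i})$.

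\medskip
\emph{Part (i).} We may assume that $c_x<1$. Put $K=K_x$. Since $\mathcal R>0$, it suffices to find $b\in W_x$ with $e^rD(\Theta'\|\Theta)+\phi(r)\le1-e^{-K}$.

If $h(x)>0$, take for $\Theta'$ a minimizer in \eqref{eq:WM}, and take $r=-K$. Then $h_b(x)=-K<0$ and $e^{-K}K+\phi(-K)=1-e^{-K}$.

Now let $h(x)=-\eta$ with $0<\eta\le1$. By \eqref{eq:lagrange}, a minimizer has $u_i=\theta_{ix_i}e^{t_i}$ with $t_i>0$ and $\sum_it_i=\eta$. Writing $\theta=\theta_{ix_i}$, we have
\[
\kappa_i'(t)=\theta e^t\Big\{t+\log\frac{1-\theta}{1-\theta e^t}\Big\}.
\]
For $t\ge0$ this is a product of nonnegative increasing convex functions, so it is convex, and it vanishes at $0$. Hence $\kappa_i(st)\le s^2\kappa_i(t)$ for $0\le s\le1$.

Take $s=1/(1+K)$ and $r=1-s$. Let $\theta'_{ix_i}=\theta_{ix_i}e^{st_i}$, with the other entries of each row proportional to those of $\Theta$. Then $h_b(x)=(1-s)(1-\eta)\ge0$, and
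\[
e^rD(\Theta'\|\Theta)+\phi(r)\le e^{1-s}s^2K+1-se^{1-s}=1-s^2e^{1-s}\le1-e^{1-1/s}=1-e^{-K}.
\]
The last inequality is $1/s-s\ge2\log(1/s)$.

\medskip
\emph{Part (ii).} Take a uniform background, and let every row of $\Theta$ be $(\theta,\theta e^{-3\eta},\dots,\theta e^{-3\eta})$, where $\theta$ makes the sum one. Choose $q_1$ so that $h(1,\dots,1)=2\eta$. Then $c_x=\theta^we^{-2\eta}<1$. A sequence with $k$ letters different from $1$, which we call mismatches, has $h(x)=(2-3k)\eta$. We let $w\to\infty$. All estimates below are uniform in $x$, with constants depending only on $\eta$ and $J$.

Let $v_*$ be the value of $v(x)$ at one mismatch. Then $v(x)\asymp v_*\asymp w$ for all $x$. Moreover $v(x)\le\max(k,1)v_*$, so
\begin{equation}\label{eq:gap}
|h(x)|\ge2\eta\sqrt{v(x)/v_*}\qquad\text{if }k\ne1.
\end{equation}
Near $t=0$,
\begin{equation}\label{eq:local}
\kappa_i(t)=\frac{\theta_{ix_i}t^2}{2(1-\theta_{ix_i})}\,e^{\omega_i(t)},
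\end{equation}
where $\omega_i$ is one of two fixed smooth functions vanishing at $0$. If $D(\Theta'\|\Theta)=O(1/w)$, Pinsker's inequality shows that $t_i=\log(\theta'_{ix_i}/\theta_{ix_i})$ is $O(w^{-1/2})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
D(\Theta'\|\Theta)\ge\sum_i\kappa_i(t_i)\ge(1-o(1))\frac{(\sum_it_i)^2}{2v(x)}.
\end{equation}

Let $K$ be the common value of $K_x$ at one mismatch. Choosing $t_i$ proportional to $(1-\theta_{ix_i})/\theta_{ix_i}$ with sum $\eta$, and using \eqref{eq:CS} for the lower bound, we find $K\sim\eta^2/(2v_*)$. By \eqref{eq:gap} and \eqref{eq:CS}, $K_x>2K$ at all other sequences when $w$ is large. So $E^m$ is attained exactly at the sequences with one mismatch, where $h=-\eta$.

Suppose that $E^f\le E^m$ for infinitely many $w$, and consider only these $w$. Let $(x,b)$ be a dominant pair of the FE procedure, and put $\delta=h_b-h$. We first bound $\delta$. Fix
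\[
M>1+\eta\sup_{w,x'}\sqrt{v(x')/v_*},
\]
put $\tilde\delta=\delta\min(1,M/\max|\delta|)$, and let $(r,\Theta')$ represent $\tilde\delta$. By monotonicity along rays, the rate at $\tilde\delta$ is at most $E^m$. The sum
\[
\sum_{x'}\Theta(x')e^{h(x')}=e^{2\eta}\{\theta+(1-\theta)e^{-3\eta}\}^w
\]
is exponentially small. Thus \eqref{eq:key} and \eqref{eq:rem} give
\begin{equation}\label{eq:upper}
e^rD(\Theta'\|\Theta)+\phi(r)\le1-e^{-K}+o(K^2)=K-\tfrac12K^2+o(K^2).
\end{equation}
The function $\phi$ is monotone on either side of $0$, and $\phi(r)\sim r^2/2$ at $0$. Hence $r=O(w^{-1/2})$ and $D(\Theta'\|\Theta)\le(1+o(1))K$. Now \eqref{eq:CS} yields
\[
|\tilde\delta_{x'}|\le\eta\sqrt{v(x')/v_*}+o(1)<M\qquad\text{for all }x'.
\]
Therefore $\tilde\delta=\delta$. As $\delta_x=-h(x)$, the same bound and \eqref{eq:gap} show that $x$ has exactly one mismatch.

At this $x$ we have $\sum_it_i=\eta-r$. The numbers $t_i\eta/(\eta-r)$ sum to $\eta$, so they give a feasible point in \eqref{eq:WM}. By \eqref{eq:local},
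\[
K\le\sum_i\kappa_i\Big(\frac{t_i\eta}{\eta-r}\Big)\le D(\Theta'\|\Theta)\,(1-r/\eta)^{-2}\,e^{O(|r|w^{-1/2})}.
\]
Put $\Delta=|1-2/\eta|$. Then $e^rD(\Theta'\|\Theta)\ge K-(\Delta+o(1))K|r|$, and so
\[
e^rD(\Theta'\|\Theta)+\phi(r)\ge K-(\Delta+o(1))K|r|+(\tfrac12-o(1))r^2\ge K-\tfrac12(\Delta^2+o(1))K^2.
\]
Since $\eta>1$, we have $\Delta<1$. This contradicts \eqref{eq:upper}.

\medskip
\emph{Part (iii).} Put $\ell=-\log q_0$ and $K=\min_xK_x$. Part (i), applied at a sequence with $h>0$, gives $E^f<\ell$. Let $Q$ be the WMM law whose matrix is a minimizer attaining $K$. Its logistic fit vanishes at the corresponding sequence, so Proposition~\ref{pr:basic}(i) gives $E^f\le D(Q\|P)=q_1K$.

The function $\chi(t)=-\log(q_0+q_1e^{-t/q_1})$ is increasing and concave, with $\chi(0)=0$. Hence
\[
E^m=\chi(q_1K)\ge\chi(E^f)\ge E^f\chi(\ell)/\ell.
\]
Furthermore,
\[
\chi(\ell)\ge\ell-q_1e^{-\ell q_0/q_1}=\ell\{1-e^{-F(\ell)}\},\qquad F(\ell)=\log\frac{\ell}{1-e^{-\ell}}+\frac{\ell}{e^\ell-1}.
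\]
Here $F(0+)=1$ and $F'(\ell)=1/\ell-\ell/\{4\sinh^2(\ell/2)\}>0$. Thus $E^m\ge(1-1/e)E^f$.

\medskip
\emph{Part (iv).} We have $H(\beta)\preceq q_1\sum_x\Theta(x)C_xC_x^\top$. Therefore $V^f(x)\ge\delta_x^2/(q_1\mathbb E_\Theta\delta^2)$ for every nonzero additive $\delta$. Choose
\[
\delta_{x'}=1+\sum_i\big(\mathbf 1\{x'_i=x_i\}/\theta_{ix_i}-1\big).
\]
Then $\delta_x=\mathbb E_\Theta\delta^2=1+v(x)$. So $V^f(x)\ge\{1+v(x)\}/q_1>v(x)/q_1$ for all $x$, and $\alpha^f<\alpha^m$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Almudevar, A., Field, C. and Robinson, J. (2000). The density of multivariate M-estimates. \emph{Ann. Statist.} 28, 275--297.

Audibert, J.-Y. and Tsybakov, A.B. (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35, 608--633.

Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.} 4, 384--414.

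Bahadur, R.R. and Rao, R.R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31, 1015--1027.

Barbe, Ph. and Broniatowski, M. (2004). On sharp large deviations for sums of random vectors and multidimensional Laplace approximation. \emph{Teor. Veroyatn. Primen.} 49, 743--774.

Csisz\'ar, I. (1975). I-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 146--158.

Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. \emph{J. Amer. Statist. Assoc.} 70, 892--898.

Field, C. (1982). Small sample asymptotic expansions for multivariate M-estimates. \emph{Ann. Statist.} 10, 672--689.

Field, C., Robinson, J. and Ronchetti, E. (2008). Saddlepoint approximations for multivariate M-estimates with applications to bootstrap accuracy. \emph{Ann. Inst. Statist. Math.} 60, 205--224.

Glick, N. (1973). Sample-based multinomial classification. \emph{Biometrics} 29, 241--256.

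Guillemin, V. and Pollack, A. (1974). \emph{Differential Topology}. Prentice-Hall.

Haberman, S.J. (2006). Bias in estimation of misclassification rates. \emph{Psychometrika} 71, 387--394.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36, 369--401.

Iltis, M. (1995). Sharp asymptotics of large deviations in $\mathbb R^d$. \emph{J. Theoret. Probab.} 8, 501--522.

Kester, A.D.M. and Kallenberg, W.C.M. (1986). Large deviations of estimators. \emph{Ann. Statist.} 14, 648--664.

Liang, P. and Jordan, M.I. (2008). An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. \emph{Proc. 25th ICML}.

Lin, S. (2017). Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. \emph{J. Algebr. Stat.} 8. arXiv:1003.5338 (numbering as in this version).

Ng, A.Y. and Jordan, M.I. (2002). On discriminative vs.\ generative classifiers: a comparison of logistic regression and naive Bayes. \emph{Adv. Neural Inf. Process. Syst.} 14.

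Zheng, C., Wu, G., Bao, F., Cao, Y., Li, C. and Zhu, J. (2023). Revisiting discriminative vs.\ generative classifiers: theory and implications. arXiv:2302.02334.

Zhou, Q. (2010). On weight matrix and free energy models for sequence motif detection. \emph{J. Comput. Biol.} 17. arXiv:1001.0341.

\endgroup
\end{document}
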